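\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate,hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem*{AssA}{Assumption (A)}
\newtheorem*{AssB}{Assumption (B)}
\def\E{\mathbb E}\def\P{\mathbb P}\def\R{\mathbb R}\def\N{\mathbb N}\def\HH{\mathbb H}
\def\Bc{\mathcal B}\def\Cc{\mathcal C}\def\Ec{\mathcal E}\def\Fc{\mathcal F}\def\Gc{\mathcal G}
\def\Hc{\mathcal H}\def\Kc{\mathcal K}\def\Nc{\mathcal N}\def\Pc{\mathcal P}\def\Rc{\mathcal R}
\def\Sc{\mathcal S}\def\Wc{\mathcal W}\def\bH{\mathbf H}
\def\eps{\varepsilon}\def\tr{\operatorname{tr}}
\allowdisplaybreaks

\begin{document}
\title{Lifting the Master Bellman equation:\\ Failure of the usual lift and a well-posed replacement}
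\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the lifting of the Master Bellman equation of mean field control, without common noise, to the Hilbert space of square-integrable random variables. The usual lifted equation represents the idiosyncratic noise by one Gaussian vector independent of the state. We show that, with the standard $C^{1,2}$ test functions, this equation can be ill-posed when the volatility is controlled. In one example the lifted value function is not a viscosity solution; in another there is a continuum of solutions. We then introduce a lifted equation in which each control is paired with its own noise. The coefficients are bounded, Lipschitz in the state and in the law, and uniformly continuous in time. The volatility may be degenerate, controlled and law-dependent. We prove that the lifted value function solves the new terminal value problem and lies between all its bounded semicontinuous sub- and supersolutions, law-invariant or not. Among bounded continuous functions of the law, the new subsolutions are exactly the intrinsic Crandall--Lions subsolutions. The same holds for supersolutions if the drift and the volatility have four bounded derivatives in the state. These results answer questions of Cosso, Gozzi, Kharroubi, Pham and Rosestolato.
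\end{abstract}

\section{Introduction}

The purpose of this paper is to determine how the Master Bellman equation of mean field control,
\begin{equation}\label{HJB}
\partial_tu+\int_{\R^d}\sup_{a\in A}\Big\{f+b\cdot\partial_\mu u+\tfrac12\tr\big(\sigma\sigma^\top\partial_x\partial_\mu u\big)\Big\}\,\mu(dx)=0,
\end{equation}
can be turned into an equation on a Hilbert space. Lions' lifting replaces a function $u(t,\mu)$ on the Wasserstein space by the function $U(t,\xi)=u(t,\P_\xi)$ of a square-integrable random variable. For smooth $u$, the trace term in \eqref{HJB} is a second derivative of $U$ in the direction $\sigma N$, where $N$ is a standard Gaussian vector independent of the state and of the control. This leads to what we call the \emph{usual lifted equation},
\begin{equation}\label{usual}
\partial_tU+\sup_\alpha\Big\{\E[f+b\cdot DU]+\tfrac12\big\langle D^2U(\sigma N),\sigma N\big\rangle\Big\}=0,
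\end{equation}
where the coefficients are evaluated at $(t,\xi,\P_\xi,\alpha)$.

Pham and Wei \cite{PW17,PW18} defined viscosity solutions through equations of this kind, in order to obtain uniqueness from the Hilbert space theory \cite{L89,FGS}. Cosso, Gozzi, Kharroubi, Pham and Rosestolato \cite{CGKPR} worked instead with \emph{intrinsic} solutions, whose test functions live on the Wasserstein space. In their introduction and their Remark 3.6 they left two questions open. Is the lifted value function a viscosity solution of the lifted equation? How are lifted and intrinsic solutions related? They noted that they knew of no result in the fully nonlinear second-order case. The difficulty is that the lift of a smooth function is in general not twice Fr\'echet differentiable \cite{BLPR}.

Results relating the two notions are available for first-order equations \cite{GT} and for semilinear equations driven by a common noise only \cite{GMS}. Classical solutions of lifted equations, in the sense of G\^ateaux derivatives, are studied in \cite{BGY}. The later viscosity theory for idiosyncratic noise has mostly avoided the lift. It works on the Wasserstein space \cite{SY,BEZ,DS,DJS,CTQ,BCEQTZ,BEHZ}, or on a space of processes with test functions that have a singular part \cite{ZTZ}. The lifting method is regarded as poorly suited to this kind of noise, see \cite{DS,CST}. To our knowledge, the two questions have remained open.

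For the usual lifted equation, with the standard $C^{1,2}$ test functions of the Hilbert space theory, the answers are negative. Theorem \ref{T:Walsh} gives a problem with three actions and smooth degenerate volatility whose lifted value function is not a subsolution of \eqref{usual}, for any choice of the Gaussian vector $N$. Theorem \ref{T:heat} gives a continuum of explicit solutions of \eqref{usual} with the same terminal value, in a case where \eqref{HJB} is just the heat equation. Solutions other than the value function are a general phenomenon. For bounded Lipschitz dynamics that are smooth in the state, they exist for some choice of the rewards \emph{if and only if} $\sigma$ depends on the control (Theorem \ref{T:dich}, where the controls range over an atomless $\sigma$-algebra).

Our main result is that a different lifting works. Take independent Gaussian vectors $N_1,N_2,\dots$ and a dense sequence of random actions $\alpha_1,\alpha_2,\dots$, with $\alpha_k$ a function of $N_1,\dots,N_{k-1}$. We replace \eqref{usual} by
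\begin{equation}\label{new}
\partial_tU+\limsup_{k\to\infty}\Big\{\E[f_k+b_k\cdot DU]+\tfrac12\big\langle D^2U(\sigma_kN_k),\sigma_kN_k\big\rangle\Big\}=0,
\end{equation}
where $b_k,\sigma_k,f_k$ are evaluated at $(t,\xi,\P_\xi,\alpha_k)$. This Hamiltonian is defined and continuous on the whole space. It is unchanged by compact perturbations of the Hessian, and can be seen as a nonlinear version of L\'evy's Laplacian \cite{Levy}. Suppose that the coefficients are bounded, Lipschitz in $(x,\mu)$ and uniformly continuous in time. We prove the following.
\begin{itemize}
\item The lifted value function is a viscosity solution of \eqref{new} in the ordinary sense. It lies between every bounded semicontinuous subsolution and supersolution of the terminal value problem, and these need not be law-invariant (Theorem \ref{T:comp}).
\item A bounded continuous function is an intrinsic subsolution of \eqref{HJB} if and only if its lift is a subsolution of \eqref{new}. For supersolutions, the lifted property implies the intrinsic one. The converse is proved when $b$ and $\sigma$ have four bounded derivatives in $x$ (Theorem \ref{T:equiv}).
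\end{itemize}
No ellipticity is required, and $\sigma$ may depend on the state, the law and the control. Comparison for semicontinuous functions is false for the intrinsic notion (Remark \ref{R:lsc}), so in this respect \eqref{new} improves on \eqref{HJB}. We treat neither common noise nor non-convex Hamiltonians.

The two liftings differ for the following reason. When the volatility is controlled, the directions $\sigma N$ in \eqref{usual} span random variables that are concentrated on small events. These have small $L^2$ norm, yet they move a few particles by a distance of order one. A Fr\'echet Hessian therefore detects jumps, which the control problem does not have. In \eqref{new} the directions are asymptotically martingale differences. After discarding the very short ones, the $L^2$ and $L^4$ norms are equivalent on their span, and on such a subspace smooth lifts do have a second-order Taylor expansion.

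Comparison for \eqref{new} fails for general terminal data (Remark \ref{R:data}), so it cannot come from a general Hilbert space theorem. Following the strategy of \cite{L83} and \cite{CGKPR}, we compare with smooth approximations of the value function. We obtain them by inf-convolution and mollification, in the spirit of Krylov \cite{Kr00}, and not from $n$-player games. The Gaussian smoothing of a transport cost is also borrowed from \cite{CGKPR}. We do not use the comparison theorem of that paper; see \cite{CTQ} for a discussion of the hypotheses needed in its proof.

Section \ref{S:control} presents the control problem and Section \ref{S:eq} the three equations. Section \ref{S:test} studies test functions on the Hilbert space and proves existence. Section \ref{S:comp} contains the comparison and equivalence theorems, and Section \ref{S:ill} the results on the usual lifted equation. The smooth approximations are constructed in Appendix \ref{S:app}.

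\section{Mean field optimal control problem}\label{S:control}

\paragraph{Notation and assumptions.}
We write $\Pc_2=\Pc_2(\R^d)$ for the Wasserstein space, with its distance $\Wc_2$, and $\mu(\phi)=\int\phi\,d\mu$. For random vectors, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the $L^2$ norm and scalar product. Fix $T>0$ and a Polish space $A$. The functions $b,\sigma,f$ are defined on $[0,T]\times\R^d\times\Pc_2\times A$, with values in $\R^d$, $\R^{d\times m}$, $\R$. The function $g\colon\R^d\times\Pc_2\to\R$ gives the terminal reward $\hat g(\mu)=\int g(x,\mu)\,\mu(dx)$.

\begin{AssA}
The functions $b,\sigma,f,g$ are continuous, bounded by a constant $K$, and $K$-Lipschitz in $(x,\mu)$. Moreover, $b,\sigma,f$ have a modulus of continuity $\varpi$ in $t$ which does not depend on $(x,\mu,a)$.
\end{AssA}

\begin{AssB}
The functions $b,\sigma$ are of class $C^4$ in $x$, with derivatives bounded uniformly in $(t,x,\mu,a)$.
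\end{AssB}

\noindent Assumption (A) is in force throughout. Assumption (B) is used only where stated.

\paragraph{Controlled processes and value function.}
A \emph{controlled process} on $[t,s]$ starting from $\mu$ consists of a filtered probability space, an $m$-dimensional Brownian motion $B$, a progressively measurable $A$-valued process $\alpha$, and a solution of
\[
dX_r=b(r,X_r,\mu_r,\alpha_r)\,dr+\sigma(r,X_r,\mu_r,\alpha_r)\,dB_r,\qquad \mu_r=\P_{X_r},\quad\mu_t=\mu .
\]
Its running reward is $\Rc(X)=\E\int_t^sf(r,X_r,\mu_r,\alpha_r)\,dr$. The process is \emph{elementary} if $\alpha$ is constant in time and takes finitely many values. In that case $(\mu_r)$ and $\Rc(X)$ depend only on the law of $(X_t,\alpha)$. For bounded $G\colon\Pc_2\to\R$, set
\[
\Sc_{t,s}G(\mu)=\sup\{\Rc(X)+G(\mu_s)\},
\]
the supremum being over controlled processes starting from $\mu$. Let $\Ec_{t,s}G(\mu)$ be the same supremum over elementary processes. The value function and its lift are
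\[
v(t,\mu)=\Sc_{t,T}\hat g(\mu),\qquad V(t,\xi)=v(t,\P_\xi).
\]
The following facts are standard. Item 2) also identifies $v$ with the value function of \cite{CGKPR}.

\begin{Lemma}\label{L:basic}
\begin{enumerate}[\upshape1)]
\item Every controlled process satisfies $\|X_r-X_t\|_{L^4}\le C|r-t|^{1/2}$. On a fixed stochastic basis, $X_r\in L^2$ and $\Rc(X)$ are Lipschitz in $X_t$, uniformly in $\alpha$, and continuous in $\alpha$ for convergence in measure.
\item If $G$ is bounded and continuous, then $\Sc_{t,s}G=\sup\Ec_{t_0,t_1}\cdots\Ec_{t_{n-1},t_n}G$, the supremum being over the partitions $t=t_0<\dots<t_n=s$.
\item If $G$ is bounded and Lipschitz, so are $\Ec_{t,s}G$ and $\Sc_{t,s}G$, uniformly in $t$. Moreover, $\Sc_{t,s}G=\Sc_{t,r}\Sc_{r,s}G$ and $\|\Sc_{t,s}G-\Sc_{r,s}G\|_\infty\le C|r-t|^{1/2}$ for $t\le r\le s$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Item 1) follows from the Burkholder and Gronwall inequalities and dominated convergence. Finite-valued step controls are dense \cite[Lemma 3.2.6]{Kr80}. Elementary processes can be concatenated, by drawing each new action from its conditional law given the current state. This gives 2). For the Lipschitz bound in 3), couple the initial laws optimally and use the same control and noise. The semigroup property follows from 2), because $\Ec$ commutes with suprema and refining a partition does not decrease the composition. The last bound then follows from 1).
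\end{proof}

\begin{Definition}
A bounded continuous function $u$ on $[0,T]\times\Pc_2$ is \emph{suboptimal} if $u(t,\cdot)\le\Sc_{t,s}u(s,\cdot)$ for all $t<s$. It is \emph{superoptimal} if the reverse inequality holds.
\end{Definition}

\noindent By Lemma \ref{L:basic}, $v$ has both properties.

\paragraph{The Hilbert space.}
Let $(\Omega,\Fc,\P)$ be $(\R^m)^\N$ with the product Gaussian measure. Every standard atomless probability space is isomorphic to it. The coordinates are denoted by $N_1,N_2,\dots$, and $\Fc_k$ is generated by $N_1,\dots,N_k$. We set $\HH=L^2(\Omega;\R^d)$ and $\xi^k=\E[\xi\,|\,\Fc_{k-1}]$, so that $\xi^k\to\xi$ in $\HH$. For a bounded self-adjoint operator $Q$ we write $Q[Z]=\langle QZ,Z\rangle$. We shall use the following well-known fact.

\begin{Lemma}\label{L:real}
Let $\xi\in\HH$ and $\eps>0$. Let $\pi$ be a probability measure on $\R^d\times E$, with $E$ Polish, whose first marginal is $\P_\xi$. Then there is a pair $(\xi',\eta)$ on $\Omega$ with law $\pi$ and $|\xi'-\xi|\le\eps$ a.s.
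\end{Lemma}
\begin{proof}
Partition $\R^d$ into cubes $I$ of diameter at most $\eps$. Each event $\{\xi\in I\}$ of positive probability is atomless, so it carries a pair with conditional law $\pi(\,\cdot\,|\,I\times E)$.
\end{proof}

\section{Master Bellman equation and its liftings}\label{S:eq}

\paragraph{Intrinsic viscosity solutions.}
As in \cite{CGKPR}, $C_2^{1,2}$ is the set of continuous functions $\varphi$ on $[0,T]\times\Pc_2$ with the following properties. The lift has a continuous Fr\'echet derivative in $\xi$. The derivatives $\partial_t\varphi$, $\partial_\mu\varphi$, $\partial_x\partial_\mu\varphi$ are jointly continuous, and the last two are bounded by $C(1+|x|^2)$. We denote by $\Hc[\varphi](t,\mu)$ the integral in \eqref{HJB}, with $\varphi$ in place of $u$. It is continuous in $(t,\mu)$.

A function is \emph{cylindrical} if it has the form
\[
\varphi(t,\mu)=F\big(t,\mu(\phi_1),\dots,\mu(\phi_n)\big),
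\]
where $F(t,y)$ is smooth with $D_yF$ bounded, and each $\phi_i\in C^3$ has bounded second and third derivatives. Then $\varphi\in C_2^{1,2}$ and $\partial_\mu\varphi=\sum_i\partial_{y_i}F\,D\phi_i$.

The next definition is \cite[Definition 3.5]{CGKPR}, except that we state terminal conditions separately.

\begin{Definition}\label{D:int}
A continuous function $u$ is an \emph{intrinsic subsolution} if $(\partial_t\varphi+\Hc[\varphi])(t,\mu)\ge0$ whenever $\varphi\in C_2^{1,2}$ and $u-\varphi$ attains its maximum at $(t,\mu)$, with $t<T$. \emph{Intrinsic supersolutions} are defined with minima and the reverse inequality.
\end{Definition}

\begin{Proposition}\label{P:ito}
A suboptimal (resp.\ superoptimal) function is an intrinsic subsolution (resp.\ supersolution).
\end{Proposition}
\begin{proof}
For a controlled process on $[t,t+h]$ starting from $\mu$, It\^o's formula \cite[Theorem 3.3]{CGKPR} gives
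\[
\varphi(t+h,\mu_{t+h})+\Rc(X)-\varphi(t,\mu)=\int_t^{t+h}\!\Big(\partial_t\varphi+\E\big[f+b\cdot\partial_\mu\varphi+\tfrac12\tr(\sigma\sigma^\top\partial_x\partial_\mu\varphi)\big]\Big)dr .
\]
The right-hand side is at most $h(\partial_t\varphi+\Hc[\varphi])(t,\mu)+o(h)$, uniformly in the control. This proves the first claim. For an elementary process the integrand is continuous at $r=t$, and the supremum of its values there is $(\partial_t\varphi+\Hc[\varphi])(t,\mu)$. This proves the second.
\end{proof}

\paragraph{The usual lifted equation.}
A \emph{test function} is a function $\Phi$ on $[0,T]\times\HH$ which is continuous together with $\partial_t\Phi$ and the Fr\'echet derivatives $D\Phi$, $D^2\Phi$. For an $A$-valued random variable $\alpha$ and $N\in L^2(\Omega;\R^m)$, set
\[
L(t,\xi,P,Q;\alpha,N)=\E\big[f(t,\xi,\P_\xi,\alpha)+b(t,\xi,\P_\xi,\alpha)\cdot P\big]+\tfrac12Q\big[\sigma(t,\xi,\P_\xi,\alpha)N\big].
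\]
Equation \eqref{usual} involves a choice. A \emph{frame} at $\xi$ is a pair $(\Gc,N)$, where $\Gc\subset\Fc$ is a $\sigma$-algebra for which $\xi$ is measurable, and $N$ is a standard Gaussian vector in $\R^m$ independent of $\Gc$. Its Hamiltonian is
\[
H^{\Gc,N}(t,\xi,P,Q)=\sup\big\{L(t,\xi,P,Q;\alpha,N):\ \alpha\text{ is $\Gc$-measurable}\big\}.
\]
Feedback controls correspond to the $\sigma$-algebra generated by $\xi$.

\begin{Definition}\label{D:usual}
A continuous function $U$ satisfies the \emph{subsolution inequality} at $(t,\xi)$, $t<T$, in the frame $(\Gc,N)$ if $\partial_t\Phi+H^{\Gc,N}(t,\xi,D\Phi,D^2\Phi)\ge0$ at $(t,\xi)$ for every test function $\Phi$ such that $U-\Phi$ has a local maximum there. The \emph{supersolution inequality} is defined with local minima and the reverse inequality.
\end{Definition}

\paragraph{The new lifted equation.}
Fix a sequence $(\alpha_k)_{k\ge1}$ of $A$-valued random variables such that:
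\begin{itemize}
\item $\alpha_k$ takes finitely many values and is $\Fc_{k-1}$-measurable;
\item every $A$-valued random variable is the limit in probability of a subsequence of $(\alpha_k)$.
\end{itemize}
To obtain one, take a countable dense family of finite-valued variables depending on finitely many coordinates, and list each of them infinitely often, starting late enough. Define
\[
\bH(t,\xi,P,Q)=\limsup_{k\to\infty}L(t,\xi,P,Q;\alpha_k,N_k).
\]
For a bounded random variable $Y$ we have $\E[Y^2|N_k|^2]\to m\E[Y^2]$. It follows that $\bH$ is continuous, and Lipschitz in $(\xi,P,Q)$ on bounded sets. It is also convex in $(P,Q)$ and nondecreasing in $Q$.

\begin{Definition}\label{D:new}
An upper semicontinuous function $U$ on $[0,T]\times\HH$ is a \emph{viscosity subsolution} of \eqref{new} if $\partial_t\Phi+\bH(t,\xi,D\Phi,D^2\Phi)\ge0$ at every local maximum $(t,\xi)$ of $U-\Phi$ with $t<T$, for every test function $\Phi$. Lower semicontinuous \emph{viscosity supersolutions} are defined with local minima and the reverse inequality. A \emph{viscosity solution} is both.
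\end{Definition}

\section{Test functions on the Hilbert space and existence}\label{S:test}

We first show that cylindrical functions can be used to test \eqref{new}, although their lifts are not of class $C^2$. We allow for a label, which will be needed for supersolutions. A \emph{cylindrical lift} is a function
\[
\Psi(t,\xi)=\varphi(t,\P_{(\xi,J)})=F\big(t,\E\phi_1(\xi,J),\dots,\E\phi_n(\xi,J)\big),
\]
where $\varphi$ is cylindrical on $[0,T]\times\Pc_2(\R^{d+1})$ and $J$ is a fixed bounded real random variable. At a given point $(t_0,\xi_0)$ we set $\phi=\sum_i\partial_{y_i}F\,\phi_i$ and $\Gamma=D_x^2\phi(\xi_0,J)$. Note that $D\Psi(t_0,\xi_0)=D_x\phi(\xi_0,J)$.

\begin{Lemma}\label{L:taylor}
Let $\Psi$ be a cylindrical lift and fix $(t_0,\xi_0)$. There is a constant $C$ with the following property. Let $\eps\in(0,1)$, and let $S\subset\HH$ be a closed subspace on which the $L^4$ norm is bounded by a multiple of the $L^2$ norm. Write $Z=Z'+Z''$ with $Z'\in S$ and $Z''\perp S$. Then there is a test function $\Phi$, with the same value and first derivatives as $\Psi$ at $(t_0,\xi_0)$, such that $\Psi\le\Phi$ near this point and
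\begin{equation}\label{hess}
D^2\Phi[Z]=\E[\Gamma Z'\cdot Z']+C\eps\|Z'\|^2+C\eps^{-1}\|Z''\|^2+C\sum_i\langle D_x\phi_i(\xi_0,J),Z\rangle^2 .
\end{equation}
\end{Lemma}
\begin{proof}
We omit $J$ from the notation. Taylor's formula for $F$ and for the $\phi_i$ gives, for small $|\tau|+\|Z\|$,
\begin{align*}
\Psi(t_0+\tau,\xi_0+Z)\le{}&\Psi(t_0,\xi_0)+\tau\,\partial_t\Psi(t_0,\xi_0)+\E[\phi(\xi_0+Z)-\phi(\xi_0)]\\
&+C\tau^2+C\sum_i\langle D\phi_i(\xi_0),Z\rangle^2+C\|Z\|^4 .
\end{align*}
Moving first by $Z'$ and then by $Z''$, we find
\[
\E[\phi(\xi_0+Z)-\phi(\xi_0)]\le\langle D\phi(\xi_0),Z\rangle+\tfrac12\E[\Gamma Z'\cdot Z']+C\E|Z'|^3+C\|Z'\|\|Z''\|+C\|Z''\|^2 .
\]
By the assumption on $S$, we have $\E|Z'|^3+\|Z\|^4\le\eps\|Z\|^2$ when $\|Z\|$ is small. Also $\|Z'\|\|Z''\|\le\eps\|Z'\|^2+\eps^{-1}\|Z''\|^2$. The resulting upper bound is a quadratic polynomial in $(\tau,Z)$, which we take as $\Phi$. Only the size of the neighbourhood depends on the constant of $S$.
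\end{proof}

Given $(t_0,\xi_0)$, let $b_k,\sigma_k,f_k$ be the coefficients at $(t_0,\xi_0,\P_{\xi_0},\alpha_k)$. Set
\[
\tilde\sigma_k=\sigma(t_0,\xi_0^k,\P_{\xi_0},\alpha_k),\qquad Z_k=\tilde\sigma_kN_k .
\]
The $Z_k$ are martingale differences, bounded in $L^4$. In particular they are orthogonal and tend weakly to zero. Since $|\sigma_k-\tilde\sigma_k|\le K\min(2,|\xi_0-\xi_0^k|)$, which tends to zero in $L^4$,
\begin{equation}\label{Zk}
\|\sigma_kN_k-Z_k\|\to0 .
\end{equation}

\begin{Proposition}\label{P:cyl}
Let $U$ be a viscosity subsolution of \eqref{new}, $\Psi$ a cylindrical lift, and $(q,p)\in\R\times\HH$. If $U-\Psi-qt-\langle p,\xi\rangle$ has a local maximum at $(t_0,\xi_0)$, with $t_0<T$, then at this point
\[
q+\partial_t\Psi+\E\sup_{a\in A}\Big\{f+b\cdot(p+D\Psi)+\tfrac12\tr(\sigma\sigma^\top\Gamma)\Big\}\ge0,
\]
where the coefficients are evaluated at $(t_0,\xi_0,\P_{\xi_0},a)$. The reverse inequality holds for supersolutions at local minima.
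\end{Proposition}
\begin{proof}
Fix $\eps\in(0,1)$. Let $I=\{k:\|Z_k\|\ge\eps\}$ and let $S$ be the closed span of $(Z_k)_{k\in I}$. The inequalities of Burkholder and Minkowski, followed by orthogonality, give
\[
\Big\|\sum_{k\in I}c_kZ_k\Big\|_{L^4}^2\le C\sum_{k\in I}c_k^2\le C\eps^{-2}\Big\|\sum_{k\in I}c_kZ_k\Big\|^2 .
\]
So Lemma \ref{L:taylor} applies and provides $\Phi$. If $k\in I$, then $Z_k\in S$. If $k\notin I$, then $Z_k\perp S$ and $\|Z_k\|<\eps$. In both cases \eqref{hess} gives
\[
\big|D^2\Phi[Z_k]-\E[\Gamma Z_k\cdot Z_k]\big|\le C\eps+o(1)\qquad(k\to\infty),
\]
with $C$ independent of $\eps$. Replacing $\Gamma$ by $\E[\Gamma|\Fc_{k-1}]$ shows that $\E[\Gamma Z_k\cdot Z_k]=\E\tr(\sigma_k\sigma_k^\top\Gamma)+o(1)$. By \eqref{Zk}, the number $\bH(t_0,\xi_0,p+D\Psi,D^2\Phi)$ is therefore within $C\eps$ of
\[
\limsup_k\E\big[f_k+b_k\cdot(p+D\Psi)+\tfrac12\tr(\sigma_k\sigma_k^\top\Gamma)\big].
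\]
By the density of $(\alpha_k)$, this is the expectation in the statement. We apply Definition \ref{D:new} to $\Phi+qt+\langle p,\xi\rangle$ and let $\eps\to0$. For supersolutions, apply Lemma \ref{L:taylor} to $-\Psi$.
\end{proof}

We now go in the other direction and expand an arbitrary test function along controlled processes. Given $(t,\xi)$ and $h>0$, the L\'evy--Ciesielski construction produces from $N_k,N_{k+1},\dots$ a Brownian motion on $[t,t+h]$ with total increment $\sqrt hN_k$. It is independent of $\Fc_{k-1}$. Let $X^k$ be the elementary process on $\Omega$ driven by it, with initial state $\xi^k$ and action $\alpha_k$.

\begin{Lemma}\label{L:cons}
Let $\Phi$ be a test function, $(t_0,\xi_0)\in[0,T)\times\HH$ and $\gamma>0$. Let $\Lambda_k$ be the value of $\partial_t\Phi+L(\cdot,\cdot,D\Phi,D^2\Phi;\alpha_k,N_k)$ at $(t_0,\xi_0)$. There is $r\in(0,1]$ such that, whenever $|t-t_0|$, $\|\xi-\xi_0\|$ and $h$ are at most $r$,
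\[
\limsup_{k\to\infty}\big|\Phi(t+h,X^k_{t+h})+\Rc(X^k)-\Phi(t,\xi)-h\Lambda_k\big|\le\gamma h .
\]
\end{Lemma}
\begin{proof}
We write $o_r(1)$ for quantities that tend to zero with $r$, uniformly in $t,\xi,h$, once $k$ is large. Decompose $\Delta=X^k_{t+h}-\xi$ as $(\xi^k-\xi)+I_k+M_k$, where $I_k$ is the drift integral and $M_k$ the stochastic integral. By Lemma \ref{L:basic}, It\^o's isometry and \eqref{Zk},
\[
|\Rc(X^k)-h\E f_k|+\|I_k-hb_k\|\le h\,o_r(1),\qquad\|M_k-\sqrt h\,\sigma_kN_k\|\le\sqrt h\,o_r(1).
\]
Taylor's formula gives
\[
\Phi(t+h,\xi+\Delta)-\Phi(t,\xi)=h\,\partial_t\Phi(t_0,\xi_0)+\langle D\Phi(t,\xi),\Delta\rangle+\tfrac12D^2\Phi(t_0,\xi_0)[\Delta]+h\,o_r(1).
\]
Finally, $\xi^k\to\xi$, and $\langle D\Phi(t,\xi),M_k\rangle\to0$ because $\E[M_k|\Fc_{k-1}]=0$. The claim follows.
\end{proof}

\begin{Theorem}[Existence]\label{T:exist}
Let Assumption {\rm(A)} hold. If $u$ is suboptimal (resp.\ superoptimal), then its lift $U$ is a viscosity subsolution (resp.\ supersolution) of \eqref{new}. In particular, $V$ is a viscosity solution.
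\end{Theorem}
\begin{proof}
\emph{Step I. Supersolution property.} Let $U-\Phi$ have a local minimum, equal to zero, at $(t_0,\xi_0)$. Take $(t,\xi)=(t_0,\xi_0)$ in Lemma \ref{L:cons}. For small $h$ and large $k$, superoptimality gives
\[
U(t_0,\xi_0^k)\ge\Rc(X^k)+\Phi(t_0+h,X^k_{t_0+h}).
\]
The left-hand side tends to $\Phi(t_0,\xi_0)$. Hence $\limsup_k\Lambda_k\le\gamma$ for every $\gamma>0$.

\smallskip\noindent\emph{Step II. Subsolution property.} Let $U-\Phi$ have a local maximum, equal to zero, at $(t_0,\xi_0)$, and set $\mu_0=\P_{\xi_0}$. Suppose that $\limsup_k\Lambda_k=-2\gamma<0$. Replace $\Phi$ by $\theta(\Phi+\|\xi-\xi_0\|^4)+(1-\theta)(\|u\|_\infty+1)$, where $\theta$ is a smooth cutoff with small support, equal to one near $(t_0,\xi_0)$. The derivatives at this point do not change. Now $\Phi$ is bounded and Lipschitz, and
\begin{equation}\label{strict}
\Phi-U\ge\min(\|\xi-\xi_0\|^4,1)\quad\text{on }[0,T]\times\HH .
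\end{equation}
Define
\[
\psi(t,\mu)=\inf\{\Phi(t,\xi):\xi\in\HH,\ \P_\xi=\mu\}.
\]
Then $\psi\ge u$, with equality at $(t_0,\mu_0)$, and $\psi$ is Lipschitz by Lemma \ref{L:real}. Let $r$ be given by Lemma \ref{L:cons}. By continuity and Lemma \ref{L:basic}, there is $\tau\in(0,r]$ such that $(\psi-u)(t,\mu_t)<r^4$ along every controlled process on $[t_0,t_0+\tau]$ starting from $\mu_0$. By \eqref{strict}, all sufficiently good approximate minimizers for $\psi(t,\mu_t)$ lie within distance $r$ of $\xi_0$.

Consider such a process which is a concatenation of elementary ones. Let $X$ be its piece on $[t,t+h]$. By Lemma \ref{L:real}, the initial state and the action of $X$ can be realized as a pair $(\xi,\alpha)$ on $\Omega$, with $\Phi(t,\xi)$ arbitrarily close to $\psi(t,\mu_t)$. Take a subsequence along which $\alpha_k\to\alpha$ in probability. By Lemma \ref{L:basic}, applied with a common Brownian motion on a product space, the law of $X^k_{t+h}$ tends to $\mu_{t+h}$ and $\Rc(X^k)\to\Rc(X)$. So Lemma \ref{L:cons} yields
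\[
\psi(t+h,\mu_{t+h})+\Rc(X)\le\limsup_k\big\{\Phi(t+h,X^k_{t+h})+\Rc(X^k)\big\}\le\Phi(t,\xi)-\gamma h .
\]
We can thus replace $\Phi(t,\xi)$ by $\psi(t,\mu_t)$ on the right. Summing over the pieces and using Lemma \ref{L:basic}-2), we obtain $\Sc_{t_0,t_0+\tau}u(t_0+\tau,\cdot)(\mu_0)\le u(t_0,\mu_0)-\gamma\tau$. This contradicts suboptimality.
\end{proof}

\section{Comparison theorem and equivalence}\label{S:comp}

The results of this section rest on the following approximation theorem, proved in Appendix \ref{S:app}.

\begin{Theorem}\label{T:smooth}
Let Assumption {\rm(A)} hold. Let $s\in(0,T]$, let $G$ be bounded and Lipschitz, and set $w(t,\mu)=\Sc_{t,s}G(\mu)$. For all $(t_0,\mu_0)\in[0,s]\times\Pc_2$ and $\eta,M>0$, there is a cylindrical function $\varphi$, bounded from below, such that:
\begin{enumerate}[\upshape(i)]
\item $\varphi\ge w$ on $[0,s]\times\Pc_2$, and $\varphi(t_0,\mu_0)\le w(t_0,\mu_0)+2(1+T)\eta$;
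\item the set $D=\{(t,\mu):t\le s,\ \varphi(t,\mu)\le M\}$ is bounded;
\item $\partial_t\varphi+\Hc[\varphi]\le-\eta$ on $D$.
\end{enumerate}
\end{Theorem}

We also use the variational principle of Ekeland--Lebourg and Stegall \cite{St}. It says that an upper semicontinuous function, bounded from above on a closed bounded convex subset of a Hilbert space, attains its maximum after an arbitrarily small linear perturbation.

\begin{Proposition}\label{P:comp}
Let $s\in(0,T]$ and let $G$ be bounded and Lipschitz. If $U$ is a bounded viscosity subsolution of \eqref{new} and $U(s,\xi)\le G(\P_\xi)$ for all $\xi$, then $U(t,\xi)\le\Sc_{t,s}G(\P_\xi)$ for all $t\le s$ and all $\xi$. The same holds for supersolutions with both inequalities reversed.
\end{Proposition}
\begin{proof}
\emph{Step I. Subsolutions.} Suppose that $U(t_0,\xi_0)>w(t_0,\P_{\xi_0})$. Apply Theorem \ref{T:smooth} with $M=\|U\|_\infty+1$ and $\eta$ small, so that the lift $\Psi$ of $\varphi$ satisfies $(U-\Psi)(t_0,\xi_0)>0$. Choose a closed ball $\mathbb B\subset\HH$ whose interior contains every $\xi$ such that $(t,\P_\xi)\in D$ for some $t$. For arbitrarily small $(q,p)$, the function $U-\Psi-qt-\langle p,\xi\rangle$ attains its maximum over $[0,s]\times\mathbb B$, at a point $(\bar t,\bar\xi)$ where $U>\Psi$. By (i), $\bar t<s$. By the choice of $M$, $(\bar t,\P_{\bar\xi})\in D$, so $\bar\xi$ is interior to $\mathbb B$. Proposition \ref{P:cyl} and (iii) give $0\le|q|+K\|p\|-\eta$, which is false for small $(q,p)$.

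\smallskip\noindent\emph{Step II. Supersolutions.} Let $\alpha$ be a random variable on $\Omega$ with values $a_1,\dots,a_n$, and write $\alpha=a_J$. Let $\mathcal J(t,\xi)=\Rc(X)+G(\P_{X_s})$ be the payoff of an elementary process on $[t,s]$ whose initial state and action have the law of $(\xi,\alpha)$. We claim that $U\ge\mathcal J$.

Take a Lipschitz partition of unity $(\theta_j)_{j\le n}$ on $\R$ with $\theta_j(j)=1$. For $(x,z)\in\R^{d+1}$, and for $\nu\in\Pc_2(\R^{d+1})$ with $x$-marginal $\mu$, define
\[
(b^\circ,\sigma^\circ,f^\circ)(t,x,z,\nu)=\sum_j\theta_j(z)\,(b,\sigma,-f)(t,x,\mu,a_j),\qquad G^\circ(\nu)=-G(\mu),
\]
and give $z$ zero drift and volatility. This is a problem with a single action which satisfies (A). Its value at $(t,\P_{(\xi,J)})$ is $-\mathcal J(t,\xi)$.

Suppose that $-U>-\mathcal J$ at some point. Apply Theorem \ref{T:smooth} to the new problem, and repeat Step I with $-U$ and $\Psi(t,\xi)=\varphi(t,\P_{(\xi,J)})$. We obtain a local minimum of $U+\Psi+qt+\langle p,\xi\rangle$ at which (iii) holds. In the supersolution inequality of Proposition \ref{P:cyl}, choose $a=\alpha$. This gives
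\[
0\le q+\partial_t\Psi+\E\big[-f+b\cdot(p+D\Psi)+\tfrac12\tr(\sigma\sigma^\top\Gamma)\big]\le|q|+K\|p\|-\eta,
\]
again a contradiction. The claim is proved.

By Lemmas \ref{L:real} and \ref{L:basic}, the supremum of $\mathcal J(t,\xi)$ over $\alpha$ is $\Ec_{t,s}G(\P_\xi)$. Hence $U(t,\xi)\ge\Ec_{t,s}G(\P_\xi)$. Since $\Ec_{t,s}G$ is bounded and Lipschitz, we can iterate along any partition. Lemma \ref{L:basic}-2) concludes the proof.
\end{proof}

\begin{Theorem}[Comparison and uniqueness]\label{T:comp}
Let Assumption {\rm(A)} hold. Let $U_1$ be a bounded upper semicontinuous viscosity subsolution of \eqref{new} on $[0,T]\times\HH$, and $U_2$ a bounded lower semicontinuous viscosity supersolution. If $U_1(T,\xi)\le\hat g(\P_\xi)\le U_2(T,\xi)$ for all $\xi$, then
\[
U_1\le V\le U_2\quad\text{on }[0,T]\times\HH .
\]
In particular, $V$ is the unique bounded viscosity solution with terminal value $\hat g(\P_\xi)$.
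\end{Theorem}
\begin{proof}
Apply Proposition \ref{P:comp} with $s=T$ and $G=\hat g$, and use Theorem \ref{T:exist}.
\end{proof}

To treat intrinsic solutions we need a variational principle on $\Pc_2$ with cylindrical perturbations. The following elementary one is enough; see \cite{CGKPR,BL,B26} for other variational principles on this space. For $R\ge1$, let
\begin{equation}\label{chi}
\chi_R(x)=\frac{|x|^4}{R^2+|x|^2}.
\end{equation}
Uniformly in $R$, we have $|D\chi_R(x)|\le C|x|$ and $|D^2\chi_R|+|D^3\chi_R|\le C$. Moreover, $\chi_R(x)\ge|x|^2/2$ for $|x|\ge R$, and $\mu(\chi_R)\to0$ as $R\to\infty$ for each $\mu\in\Pc_2$.

\begin{Lemma}\label{L:var}
Let $\Theta$ be continuous and bounded from above on $[0,s]\times\Pc_2$, and let $\delta>0$. There is a function $\zeta=\delta\sum_{j\ge1}2^{-j}\chi_{R_j}$ such that $\Theta(t,\mu)-\mu(\zeta)$ attains its maximum, and this maximum is at least $\sup\Theta-\delta$.
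\end{Lemma}
\begin{proof}
Set $\Theta_0=\Theta$. For $j\ge1$, choose $(t_j,\mu_j)$ at which $\Theta_{j-1}\ge\sup\Theta_{j-1}-\delta4^{-j}$. Then choose $R_j\ge1$ such that $\mu_i(\chi_{R_j})\le2^{-j}$ for all $i\le j$, and set $\Theta_j=\Theta_{j-1}-\delta2^{-j}\mu(\chi_{R_j})$. Evaluating the limit $\Theta_\infty$ at $(t_j,\mu_j)$ gives
\[
\sup\Theta_\infty\ge\sup\Theta_{j-1}-3\delta4^{-j}.
\]
The case $j=1$ is the claimed lower bound. Since $\Theta_\infty\le\Theta_j$, a maximizing sequence $(s_n,\nu_n)$ for $\Theta_\infty$ satisfies $\limsup_n\nu_n(\chi_{R_j})\le3\cdot2^{-j}$ for every $j$. Its second moments are thus uniformly integrable, so it has a convergent subsequence.
\end{proof}

\begin{Proposition}\label{P:int}
Let $u$ be bounded and continuous on $[0,T]\times\Pc_2$.
\begin{enumerate}[\upshape1)]
\item If $u$ has the subsolution property of Definition \ref{D:int} for cylindrical $\varphi$, then $u$ is suboptimal.
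\item If {\rm(B)} holds and $u$ has the supersolution property for cylindrical $\varphi$, then $u$ is superoptimal.
\end{enumerate}
\end{Proposition}
\begin{proof}
\emph{Step I. Proof of 1).} Let $G\ge u(s,\cdot)$ be bounded and Lipschitz, and suppose that $u>w=\Sc_{\cdot,s}G$ at some point. Theorem \ref{T:smooth}, with $M=\|u\|_\infty+1$ and $\eta$ small, gives $\varphi$ such that $u-\varphi$ has a positive supremum on $[0,s]\times\Pc_2$. Apply Lemma \ref{L:var} to $u-\varphi$. For small $\delta$, we have $u>\varphi$ at the maximum point $(\bar t,\bar\mu)$. So this point lies in $D$, and $\bar t<s$. Add to $\varphi+\mu(\zeta)$ a smooth nonnegative function of $t$ which vanishes near $\bar t$ and is large on $[s,T]$. The maximum then becomes global. Since $D$ is bounded, the subsolution property gives $0\le-\eta+C\delta$, with $C$ independent of $\delta$. This is a contradiction.

Thus $u(t,\cdot)\le\Sc_{t,s}G$. Now let bounded Lipschitz functions $G_n$ decrease to $u(s,\cdot)$. By the $L^4$ bound in Lemma \ref{L:basic}, the laws reachable from $(t,\mu)$ form a relatively compact subset of $\Pc_2$. Dini's theorem gives $\Sc_{t,s}G_n(\mu)\to\Sc_{t,s}u(s,\cdot)(\mu)$, which proves 1).

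\smallskip\noindent\emph{Step II. Proof of 2).} By Lemma \ref{L:basic}-2), it is enough to prove
\begin{equation}\label{goal}
u(t,\mu_t)\ge\Rc(X)+u(s,\mu_s)
\end{equation}
for an elementary process, with actions $a_1,\dots,a_n$. Let $\mu^j_r=\P(X_r\in\cdot\,,\alpha=a_j)$ and $\varrho(x)=\exp(-\sqrt{1+|x|^2})$. By continuity, we may assume that $\mu_t^j$ has density $\varrho q_j^0$, where $q_j^0$ is a positive constant plus a nonnegative $C_c^\infty$ function.

Freeze the flow $(\mu_r)$ in the coefficients. Written for a density $\varrho q$, the Fokker--Planck equation of the action $a_j$ takes the form
\[
\partial_rq=\tfrac12\tr(\sigma\sigma^\top D^2q)+\beta\cdot Dq+cq .
\]
By (B), the functions $\beta$ and $c$ are bounded, with two bounded continuous derivatives in $x$. After time reversal, the Feynman--Kac formula gives a solution $q_j$ with initial value $q_j^0$. It lies between two positive constants, and $Dq_j$, $D^2q_j$, $\partial_rq_j$ are bounded \cite[Section 2.9]{Kr80}. The backward Kolmogorov equation with $C_c^\infty$ data has solutions of the same regularity. Integrating against them shows that $\varrho q_j(r,\cdot)$ is the density of $\mu^j_r$.

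Therefore $p_j(r,x):=\P(\alpha=a_j\,|\,X_r=x)=q_j/\sum_iq_i$ is Lipschitz in $(r,x)$ and bounded away from zero. Extend it to $[0,T]$ as a constant in time on each side of $[t,s]$, and set
\[
(\bar b,\bar f)=\sum_jp_j\,(b,f)(\cdot,a_j),\qquad\bar\sigma=\big(\sqrt{p_1}\,\sigma(\cdot,a_1),\dots,\sqrt{p_n}\,\sigma(\cdot,a_n)\big).
\]
The single-action problem with coefficients $(\bar b,\bar\sigma,-\bar f)$ satisfies (A). Since a supremum dominates an average, $-u$ has the subsolution property for this problem, for cylindrical test functions. By 1), it is suboptimal for this problem.

Along $X$, the functions $\bar b$, $\bar\sigma\bar\sigma^\top$, $\bar f$ are the conditional expectations of $b$, $\sigma\sigma^\top$, $f$ given $X_r$. The mimicking theorem \cite[Corollary 3.7]{BS} states that the equation with these conditional drift and diffusion matrix has a weak solution with the marginals $(\mu_r)$. By uniqueness in law for Lipschitz McKean--Vlasov equations, $(\mu_r)$ is the flow of the single-action problem. Its running reward is $-\Rc(X)$. So the suboptimality of $-u$ is exactly \eqref{goal}.
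\end{proof}

\begin{Theorem}[Equivalence]\label{T:equiv}
Let Assumption {\rm(A)} hold. Let $u$ be bounded and continuous on $[0,T]\times\Pc_2$, with lift $U$.
\begin{enumerate}[\upshape1)]
\item The following are equivalent: $U$ is a viscosity subsolution of \eqref{new}; $u$ is suboptimal; $u$ is an intrinsic subsolution of \eqref{HJB}.
\item $U$ is a viscosity supersolution of \eqref{new} if and only if $u$ is superoptimal. In that case $u$ is an intrinsic supersolution of \eqref{HJB}. Under Assumption {\rm(B)}, the three properties are equivalent.
\end{enumerate}
\end{Theorem}
\begin{proof}
The optimality inequalities imply the lifted properties by Theorem \ref{T:exist}, and the intrinsic ones by Proposition \ref{P:ito}. Proposition \ref{P:int} gives the converse for the intrinsic properties. For the lifted ones, apply Proposition \ref{P:comp} to bounded Lipschitz functions that decrease (resp.\ increase) to $u(s,\cdot)$, and pass to the limit by Dini's theorem as above.
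\end{proof}

In particular, for lifts of bounded continuous functions, Definition \ref{D:new} does not depend on the choice of $(\alpha_k)$.

\begin{Remark}\label{R:lsc}
Theorem \ref{T:comp} has no intrinsic counterpart for semicontinuous functions. Take $d=1$, $A=[-1,1]$, $b=a$, $\sigma=f=0$ and $g(x,\mu)=\int\min(1,|x-y|)\,\mu(dy)$. Let $u=0$ on Dirac masses and $u=1$ elsewhere. Then $u$ is lower semicontinuous and $u\ge\hat g$. It is independent of $t$, invariant under translations, and locally constant away from Dirac masses. So at every minimum of $u-\varphi$ with $t<T$ we have $\partial_t\varphi\le0$ and $\partial_\mu\varphi=0$ $\mu$-a.e. Thus $u$ satisfies the intrinsic supersolution inequality, although $v(t,\delta_0)>0=u(t,\delta_0)$ for $t<T$.
\end{Remark}

\begin{Remark}\label{R:data}
Law invariance of the terminal datum cannot be dropped. Take $d=m=1$, $b=f=0$, $\sigma=1$, so that $\bH=\frac12\limsup_kQ[N_k]$. Let $\Theta(\xi)=\sum_k(\langle\xi,N_k\rangle^+)^2$. For each $r\in\R$ we have $\Theta(\xi+rN_k)-\Theta(\xi)\to(r^+)^2$. Hence $\bH\ge1$ for test functions touching $\Theta$ from above, and $\bH\le0$ for those touching it from below. So $\Theta+c(T-t)$ solves \eqref{new} for every $c\in[0,1]$. Since $\bH$ is positively homogeneous and ignores finite-rank operators, the bounded functions $\arctan(\Theta+c(T-t))$ are solutions as well.
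\end{Remark}

\section{Ill-posedness of the usual lifted equation}\label{S:ill}

Our first example is modelled on Walsh's Brownian motion \cite{Walsh}. The switching strategy in it is a form of the known construction of that process from a multi-armed bandit, see \cite{BBKM}. The point is that the optimal motion cannot be approximated well enough by a single conditionally Gaussian step.

\begin{Theorem}[Failure of the viscosity property]\label{T:Walsh}
There are data satisfying {\rm(A)} and {\rm(B)}, with $d=2$, $m=1$, three actions and $b=f=0$, such that $V$ violates the subsolution inequality of Definition \ref{D:usual} at $(t,0)$, for every $t<T$ and in every frame.
\end{Theorem}
\begin{proof}
\emph{Step I. The data.} Let $e_1,e_2,e_3\in\R^2$ be unit vectors with zero sum. Write $x=\sum_iy_ie_i$, and order the coefficients as $y_{(1)}\le y_{(2)}\le y_{(3)}$. They are unique up to a common constant, so
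\[
\Lambda(x)=(y_{(3)}-y_{(1)})(y_{(2)}-y_{(1)})
\]
is well defined. It is nonnegative, locally Lipschitz and positively homogeneous of degree two. It vanishes exactly on the three half-lines $\R_+e_i$. It is also convex in each direction $e_i$. Indeed, by symmetry it suffices to note that
\[
\Lambda(re_1+ze_3)=z|r|+(r^-)^2\qquad(z\ge0,\ r\in\R).
\]
Let $\kappa\colon\R^2\to[0,1]$ be smooth, equal to one for $|x|\le1$ and to zero for $|x|\ge2$. Set $s_1=e_1$, $s_2=-e_2$, $s_3=-e_3$, so that $s_a\cdot e_1\ge\frac12$. We take
\[
A=\{1,2,3\},\qquad\sigma(x,a)=\kappa(x)s_a,\qquad g(x)=-\kappa(x/2)\Lambda(x).
\]
Note that $g\le0$, that $g=-\Lambda$ on the disc $\{|x|\le2\}$, and that $|Dg(x)|\le C|x|$ a.e.

\smallskip\noindent\emph{Step II. We have $V(t,\xi)\le\E g(\xi)$ and $V(t,0)=0$.} Under a constant action, a particle outside the disc does not move. A particle in the disc stays there, and is a martingale on a line along which $g$ is concave within the disc. Jensen's inequality gives $\Ec_{t,s}\hat g\le\hat g$, and the first claim follows from Lemma \ref{L:basic}-2).

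For the second claim, start at $y=(0,0,0)$. The action $a$ moves only the coefficient $y_a$. Fix $\eps>0$. In round $n=1,2,\dots$, use the actions $a=1,2,3$ in turn, each until $y_a$ reaches $-n\eps$. The switching times do not accumulate, since each requires a displacement $\eps$. During round $n$, all three coefficients are at least $-n\eps$, and two of them are at most $-(n-1)\eps$. Hence $y_{(2)}-y_{(1)}\le\eps$ at all times, and $g(X_T)\ge-C\eps$.

\smallskip\noindent\emph{Step III. The test function.} Fix a frame $(\Gc,N)$ at $0$. The zero set of $\Lambda$ contains no line through the origin, so $\Lambda(\theta)+\Lambda(-\theta)>0$ for $\theta\ne0$. Restricting to the event $\{|N|\le2\}$, we find $c>0$ such that $\E g(\theta N)\le-2c|\theta|^2$ for $|\theta|\le1$.

Decompose $Z\in\HH$ orthogonally as $Z=\Theta N+Z''$, where $\Theta=\E[ZN\,|\,\Gc]$. We have
\[
|\E[ZN]|=|\E\Theta|\le\E\big[|\Theta|^21_{|\Theta|\le1}\big]^{1/2}+\|Z\|^2 .
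\]
Consequently,
\[
\E g(\Theta N)\le-2c\,\E\big[|\Theta|^21_{|\Theta|\le1}\big]\le-c|\E[ZN]|^2+2c\|Z\|^4 .
\]
The bound on $Dg$ gives $\E g(Z)\le\E g(\Theta N)+C\|Z\|\|Z''\|$. Hence, for a suitable constant $C'$, for small $\|Z\|$ and all $t$,
\[
V(t,Z)\le\Phi(Z):=-c|\E[ZN]|^2+\tfrac c8\|Z\|^2+C'\|Z''\|^2 .
\]
So $V-\Phi$ has a local maximum at $(t,0)$, where $\partial_t\Phi=0$ and $D\Phi=0$. If $\alpha$ is $\Gc$-measurable, then
\[
\tfrac12D^2\Phi[s_\alpha N]=-c|\E s_\alpha|^2+\tfrac c8\le-\tfrac c8 .
\]
Thus $\partial_t\Phi+H^{\Gc,N}\le-c/8<0$.
\end{proof}

The next two proofs use random signs. For any $Z_1,\dots,Z_n\in\HH$, averaging over the signs shows that
\begin{equation}\label{signs}
\max_{\epsilon_j=\pm1}Q\Big[Z_0+\sum_{j=1}^n\epsilon_jZ_j\Big]\ge Q[Z_0]+\sum_{j=1}^nQ[Z_j]\qquad(Z_0\in\HH).
\end{equation}

Consider the data
\begin{equation}\label{heatdata}
d=1,\quad m=2,\quad A=[0,\pi],\quad b=f=0,\quad\sigma(a)=(\cos a,\sin a),\quad g(x,\mu)=\int\cos(x-y)\,\mu(dy).
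\end{equation}
The control only rotates the noise, so \eqref{HJB} is the heat equation. The terminal reward is $\hat g(\mu)=|\int e^{ix}\mu(dx)|^2$. Let $\Nc_r$ be the centred Gaussian law of variance $r$. Let $|\nu|_2$ be the $L^2(\R)$ norm of the density of $\nu$, with $|\nu|_2=\infty$ if there is none.

\begin{Theorem}[Failure of uniqueness]\label{T:heat}
For the data \eqref{heatdata}, the functions
\[
u_\lambda(t,\mu)=\hat g(\mu)\exp\Big(-(T-t)+\lambda\int_0^{T-t}\big(1-|\mu*\Nc_r|_2\big)^+dr\Big),\qquad0\le\lambda\le\tfrac15,
\]
are bounded, continuous, pairwise distinct, and equal to $\hat g$ at time $T$. Their lifts satisfy both inequalities of Definition \ref{D:usual} at every point and in every frame. The value function is $u_0$.
\end{Theorem}
\begin{proof}
Continuity follows from dominated convergence. The functions differ at $\mu=\Nc_1$, since $|\Nc_1|_2<1$. Write $u=u_\lambda$. As $\hat g(\mu*\Nc_h)=e^{-h}\hat g(\mu)$, we have $v=u_0$ and
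\begin{equation}\label{flow}
u(t+h,\mu*\Nc_h)=u(t,\mu)\exp\Big(-\lambda\int_0^h\big(1-|\mu*\Nc_r|_2\big)^+dr\Big)\le u(t,\mu).
\end{equation}
Fix $(t,\xi)$ with $\P_\xi=\mu$, a frame $(\Gc,N)$, and a test function $\Phi$. With $Q=D^2\Phi(t,\xi)$,
\begin{equation}\label{sym}
\tfrac12\sum_\pm\Phi(t+h,\xi\pm Z)-\Phi(t,\xi)=h\,\partial_t\Phi(t,\xi)+\tfrac12Q[Z]+o(h+\|Z\|^2).
\end{equation}
For each $\Gc$-measurable $\alpha$, both variables $\xi\pm\sqrt h\,\sigma(\alpha)N$ have law $\mu*\Nc_h$. So \eqref{flow} and \eqref{sym} give the supersolution inequality. If $|\mu|_2>1$, then $|\mu*\Nc_r|_2>1$ for small $r$. In that case \eqref{flow} is an equality for small $h$, and the subsolution inequality follows too.

It remains to consider a local maximum of $U-\Phi$ with $|\mu|_2\le1$. Let $h=1/n$ and $\mu'=(1-h)\mu+h\,\mu*\Nc_1$. Since $|\mu'*\Nc_r|_2\le|\mu*\Nc_r|_2$, we have
\[
u(t+h,\mu')\ge u(t,\mu)\big(1-h(1-e^{-1/2})\big)^2e^{(1-\lambda)h}\ge u(t,\mu)
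\]
for large $n$, because $2(1-e^{-1/2})<\frac45$.

The measure $\mu$ has no atoms. Cut $\R$ into intervals of length $\eps$, and each interval into $n$ pieces of equal $\mu$-mass. Let $E_j$ be the event that $\xi$ lies in the $j$-th piece of its interval. Set $Z_j=1_{E_j}N^1$, where $N^1$ is the first component of $N$. Then $\|Z_j\|^2=h$, and the laws of $\xi\pm Z_j$ are within $\Wc_2$-distance $\eps$ of $\mu'$. For small $\eps$, therefore, $U(t+h,\xi\pm Z_j)\ge U(t,\xi)-h^2$. By \eqref{sym},
\[
h\,\partial_t\Phi+\tfrac12Q[Z_j]\ge o(h),
\]
uniformly in $j$. Sum over $j$ and apply \eqref{signs} with $Z_0=0$. Each sum $\sum_j\epsilon_jZ_j$ equals $\sigma(\alpha)N$ for a function $\alpha$ of $\xi$ with values in $\{0,\pi\}$. Hence $\partial_t\Phi+H^{\Gc,N}\ge o(1)$ as $n\to\infty$.
\end{proof}

\begin{Remark}
In \cite[Section 5]{PW18} the controls are Lipschitz functions of $\xi$, and the test functions are required to be lifts. Neither restriction affects Theorem \ref{T:heat}: Lipschitz feedbacks with values in $[0,\pi]$ are dense among feedbacks, and fewer test functions impose fewer constraints. So uniqueness fails for that definition too, after a change of sign since \cite{PW18} minimizes. The test function in Theorem \ref{T:Walsh} is not a lift, so that theorem does not apply to this variant. Neither theorem concerns \cite{PW17}, where all particles use the same action.
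\end{Remark}

Finally, we identify the dynamics for which \eqref{usual} has solutions other than $v$. Call a bounded continuous $u$ with $u(T,\cdot)=\hat g$ a \emph{solution of \eqref{usual}} if its lift satisfies both inequalities of Definition \ref{D:usual} at every point and in every frame with atomless $\Gc$.

\begin{Theorem}\label{T:dich}
Let $b,\sigma$ satisfy {\rm(A)} and {\rm(B)}. The following are equivalent.
\begin{enumerate}[\upshape(i)]
\item $\sigma$ does not depend on $a$.
\item For all $f,g$ satisfying {\rm(A)}, equation \eqref{usual} has no solution other than $v$.
\end{enumerate}
\end{Theorem}
\begin{proof}
\emph{Step I. {\rm(i)} implies {\rm(ii)}.} Let $u$ be a solution, and let $u-\varphi$ have a maximum at $(t,\mu)$, with $t<T$ and $\varphi$ cylindrical. Choose $\xi$ with law $\mu$ that has a frame with atomless $\Gc$. Apply Lemma \ref{L:taylor} with $S=\R\,\sigma(t,\xi,\mu)N$. The last term of \eqref{hess} vanishes on $S$, so $D^2\Phi[\sigma N]=\E\tr(\sigma\sigma^\top\Gamma)+O(\eps)$. Letting $\eps\to0$ gives $\partial_t\varphi+\Hc[\varphi]\ge0$. Minima are treated in the same way. By Proposition \ref{P:int}, $u$ is suboptimal and superoptimal, so $u=v$.

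\smallskip\noindent\emph{Step II. {\rm(ii)} implies {\rm(i)}.} Suppose that $\theta=\frac12(\sigma(\cdot,a_+)-\sigma(\cdot,a_-))$ is nonzero at $(t_0,x_0,\mu_0)$, for some actions $a_\pm$. By continuity, we may assume that $t_0<T$ and $\mu_0(\{x_0\})>0$. For $\phi\in C_c^\infty(\R^d)$, set
\[
\gamma(t,x,\mu)=\Big(\E\phi(x+\theta N)-\phi(x)-\tfrac12\tr\big(\theta\theta^\top D^2\phi(x)\big)\Big)^+,
\]
where $\theta=\theta(t,x,\mu)$. Choose $\phi\ge0$, vanishing near $x_0$, such that $\gamma(t_0,x_0,\mu_0)>0$. The rewards
\[
g=\phi,\qquad f=-b\cdot D\phi-\tfrac12\tr(\sigma\sigma^\top D^2\phi)-\gamma
\]
satisfy (A). By It\^o's formula, every payoff from $(t_0,\mu_0)$ equals $\mu_0(\phi)-\E\int_{t_0}^T\gamma(r,X_r,\mu_r)\,dr$. Lemma \ref{L:basic}-1) then gives $v(t_0,\mu_0)<\mu_0(\phi)$. We show that $u(t,\mu)=\mu(\phi)$ is nevertheless a solution.

Let $U-\Phi$ have a local extremum at $(t,\xi)$, and fix a frame with atomless $\Gc$. Then $D\Phi=D\phi(\xi)$. Set $Q[Z]=D^2\Phi[Z]-\E[D^2\phi(\xi)Z\cdot Z]$. From now on the coefficients are evaluated at $(t,\xi,\P_\xi)$. We have
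\[
H^{\Gc,N}=-\E\gamma+\tfrac12\sup_\alpha Q[\sigma(\alpha)N].
\]
At a minimum, $\partial_t\Phi\le0$ and $Q\le0$, so the supersolution inequality holds.

At a maximum, $\partial_t\Phi\ge0$ and $Q\ge0$. Split the event $\{\gamma>0\}$ into $n$ events $E_j\in\Gc$ of equal probability, and set $Z_j=1_{E_j}\theta N$. Then $\|Z_j\|^2\le K^2/n$. Comparing $U$ and $\Phi$ at $\xi+Z_j$ gives $\frac12Q[Z_j]\ge\E[\gamma1_{E_j}]-o(1/n)$, uniformly in $j$. Let $\alpha$ equal $a_+$ or $a_-$ on each $E_j$, and $a_+$ elsewhere. Then $\sigma(\alpha)N=Z_0+\sum_j\epsilon_jZ_j$, where $Z_0$ does not depend on the signs. By \eqref{signs}, $\frac12\sup_\alpha Q[\sigma(\alpha)N]\ge\E\gamma-o(1)$. This proves the subsolution inequality.
\end{proof}

\appendix
\section{Smooth finite-dimensional supersolutions}\label{S:app}

\begin{proof}[Proof of Theorem \ref{T:smooth}]
Extend $b,\sigma,f$ to $t\in[-1,0]$ by their values at $t=0$, so that $w$ is defined on $[-1,s]\times\Pc_2$. We may assume that $M\ge\|w\|_\infty$. It is enough to find a cylindrical $\varphi$, bounded from below, such that $D$ is bounded and
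\begin{equation}\label{aim}
\varphi(t_0,\mu_0)\le w(t_0,\mu_0)+\eta,\qquad\varphi\ge w-\eta\ \text{ on }D,\qquad\partial_t\varphi+\Hc[\varphi]\le\eta\ \text{ on }D .
\end{equation}
Indeed, $\varphi+\eta+2\eta(s-t)$ then has the required properties. We use parameters $\beta,\lambda,R\ge1$ and $\kappa,\delta\in(0,1)$, chosen in this order. Constants $C$ depend on none of them.

\smallskip\noindent\emph{Step I. Inf-convolution with a smoothed transport cost.} Let $\chi=\chi_R$ be as in \eqref{chi}, and set
\[
c(x)=|x|^2-\chi(x)=\frac{R^2|x|^2}{R^2+|x|^2}.
\]
Considering $|x|\le R$ and $|x|\ge R$ separately, one checks that
\begin{equation}\label{cchi}
0\le c\le\min(R^2,R|x|),\quad|Dc|\le2|x|,\quad|D^2c|\le C,\quad|D\chi|+|D^2\chi|\le C(\chi+R^{-2}).
\end{equation}
The function $\chi$ increases with $|x|$, and $\chi(2x)\le16\chi(x)$. So $\chi(x+y)\le16(\chi(x)+\chi(y))$.

A \emph{configuration} is a triple $(X,Y,Z)$ of square-integrable random vectors in $\R^d$, on any probability space, where $Z$ is centred Gaussian with covariance $R^{-2}I_d$ and independent of $X$. Its cost is
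\[
\Cc=\E\big[c(X+Z-Y)+\chi(X)+\chi(Y)\big]+R^{-2}.
\]
Since $|x|^2=c(x)+\chi(x)$, we have
\begin{equation}\label{cost}
\|X+Z-Y\|^2+\|X-Y\|^2\le C\,\Cc .
\end{equation}
For $t\in[-1,s]$, define
\[
W(t,\mu)=\inf\big\{w(t,\P_Y)+\lambda e^{\beta(s-t)}\Cc\big\},
\]
the infimum being over configurations with $\P_X=\mu$. By \eqref{cost} and the Lipschitz continuity of $w$, and then by taking $Y=X$,
\begin{equation}\label{Wbounds}
w-C/\lambda\le W\le w+C\lambda e^{\beta(T+1)}\big(R^{-2}+\mu(\chi)\big).
\end{equation}
Also $W(t,\mu)\ge\mu(\chi)-\|w\|_\infty$.

Let $\Kc$ consist of $\chi$ and of the functions $x\mapsto\P(x+Z\in E)$, with $E\subset\R^d$ Borel. Their second and third derivatives are bounded by a constant $C_R$. Set
\[
\mathsf d(\mu,\mu')=\sup_{\phi\in\Kc}|\mu(\phi)-\mu'(\phi)|.
\]
Given a configuration for $\mu$, maximal coupling and gluing give a configuration $(X',Y,Z')$ for $\mu'$ with $\P(X'+Z'\ne X+Z)\le\mathsf d(\mu,\mu')$. Since $0\le c\le R^2$, the function $W(t,\cdot)$ is Lipschitz for $\mathsf d$, with constant $\ell=2R^2\lambda e^{\beta(T+1)}$.

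\smallskip\noindent\emph{Step II. Reduction to finite dimension.} The set $\Bc=\{\mu:\mu(\chi)\le M+\|w\|_\infty+3\}$ is bounded in $\Pc_2$ and compact for the $1$-Wasserstein distance $\Wc_1$. Gaussian convolution is injective, so
\[
\omega(r):=\sup\{\Wc_1(\mu,\mu'):\mu,\mu'\in\Bc,\ \mathsf d(\mu,\mu')\le r\}\to0\qquad(r\to0).
\]
We require $\kappa$ to be so small that
\begin{equation}\label{kappa}
\ell\kappa\le1,\qquad R\,\omega(7\kappa)+\kappa+\varpi(\kappa)^2\le R^{-2}.
\end{equation}
By tightness and the Arzel\`a--Ascoli theorem, there are $\phi_1=\chi,\phi_2,\dots,\phi_n\in\Kc$ such that the map $\Pi\mu=(\mu(\phi_i))_{i\le n}$ satisfies
\[
\mathsf d(\mu,\mu')\le|\Pi\mu-\Pi\mu'|_\infty+\kappa\qquad(\mu,\mu'\in\Bc).
\]
For $(t,y)\in[-1,s]\times\R^n$, define
\begin{equation}\label{F0}
F_0(t,y)=\inf_{\mu'\in\Pc_2}\big\{W(t,\mu')+2\ell|y-\Pi\mu'|_\infty\big\}\ \ge-\|w\|_\infty .
\end{equation}
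Using the same configuration at two points gives
\begin{equation}\label{F0cont}
F_0(t',y')-F_0(t,y)\le C|t-t'|^{1/2}+\big(e^{\beta|t-t'|}-1\big)\big(F_0(t,y)+\|w\|_\infty\big)+2\ell|y-y'|_\infty .
\end{equation}
In particular, $F_0$ is continuous.

Suppose that
\begin{equation}\label{near}
|y-\Pi\mu|_\infty\le\kappa,\qquad F_0(t,y)\le M+1,
\end{equation}
and that $\mu'$ attains the infimum \eqref{F0} up to $\ell\kappa$. Then $\mu'(\chi)+|y-\Pi\mu'|_\infty\le M+\|w\|_\infty+2$. Since $\phi_1=\chi$, both $\mu$ and $\mu'$ belong to $\Bc$. Comparing $\mu'$ with the competitor $\mu$ gives
\[
2\ell\big(\mathsf d(\mu,\mu')-2\kappa\big)\le2\ell|y-\Pi\mu'|_\infty\le W(t,\mu)-W(t,\mu')+3\ell\kappa\le\ell\,\mathsf d(\mu,\mu')+3\ell\kappa .
\]
We conclude that
\begin{equation}\label{close}
\mu,\mu'\in\Bc,\qquad\mathsf d(\mu,\mu')\le7\kappa,\qquad F_0(t,y)\ge W(t,\mu)-8\ell\kappa .
\end{equation}

\smallskip\noindent\emph{Step III. A directional estimate.} Fix $(\bar t,\mu)\in[0,s]\times\Pc_2$, and a pair $(\xi,\alpha)$ with $\P_\xi=\mu$ and $\alpha$ valued in $A$. Let $\bar b,\bar\sigma,\bar f$ be the coefficients at $(\bar t,\xi,\mu,\alpha)$. Define $\mathsf v\in\R^n$ by
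\[
\mathsf v_i=\E\big[\bar b\cdot D\phi_i(\xi)+\tfrac12\tr\big(\bar\sigma\bar\sigma^\top D^2\phi_i(\xi)\big)\big].
\]
We claim that, if $\bar t-\kappa<t<\bar t$ and \eqref{near} holds, then
\begin{equation}\label{dini}
\limsup_{h\downarrow0}\frac{F_0(t+h,y+h\mathsf v)-F_0(t,y)}h+\E\bar f\le\frac C\lambda+C_R\,\ell\,\omega(7\kappa),
\end{equation}
where $C_R$ depends on $R$ but not on $\kappa$.

Let $0<h<\bar t-t$. Choose a configuration $(X,Y,Z)$, with cost $\Cc$ and $\P_X=\mu'$, which attains the joint infimum defining $F_0(t,y)$ up to $h^2$. Then \eqref{close} holds. Glue $(\xi,\alpha)$ to it through a $\Wc_1$-optimal coupling of $\xi$ and $X$, conditionally independently of $(Y,Z)$ given $X$. Then $Z$ is independent of $(X,\xi,\alpha)$, and $\E|\xi-X|\le\omega(7\kappa)$.

Add an independent Brownian motion $B$. For $r\in[0,h]$, set
\[
X_r=X+r\bar b+\bar\sigma B_r .
\]
Let $Y_r$ be the state at time $t+r$ of the controlled process that starts from $Y$ at time $t$, with constant action $\alpha$ and noise $B$. Denote its coefficients by $b_r,\sigma_r,f_r$. Each triple $(X_r,Y_r,Z)$ is a configuration; let $\Cc_r$ be its cost.

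By \eqref{cchi}, \eqref{close}, \eqref{kappa} and the bound $\Cc\ge R^{-2}$,
\[
\|\xi-X\|^2\le R\,\E|\xi-X|+16\big(\mu(\chi)+\mu'(\chi)\big)\le C\,\Cc .
\]
Moreover, $\|X-Y\|^2\le C\Cc$ by \eqref{cost}, while $\|Y_r-Y\|^2\le C\kappa$ and $|\bar t-t-r|\le\kappa$. Assumption (A) and \eqref{kappa} then give
\begin{equation}\label{coef}
\|\bar b-b_r\|^2+\|\bar\sigma-\sigma_r\|^2+\|\bar f-f_r\|^2\le C\,\Cc .
\end{equation}
Apply It\^o's formula to the three terms of the cost. Using \eqref{cchi}, \eqref{cost} and \eqref{coef}, we obtain
\[
\Cc_r\le\Cc+C\int_0^r(\Cc_{r'}+\Cc)\,dr'\qquad(0\le r\le h).
\]
Hence $\Cc_h\le e^{C_0h}\Cc$, where $C_0$ depends on none of the parameters. We now fix $\beta=C_0+1$, so that
\begin{equation}\label{e1}
\lambda e^{\beta(s-t-h)}\Cc_h\le\lambda e^{\beta(s-t)}\Cc-\tfrac12\lambda h\,\Cc .
\end{equation}
The semigroup property in Lemma \ref{L:basic} and \eqref{coef} give
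\begin{equation}\label{e2}
w(t+h,\P_{Y_h})\le w(t,\P_Y)-h\,\E\bar f+Ch\sqrt\Cc .
\end{equation}
Finally, It\^o's formula for $\phi_i(X_r)$ gives
\begin{equation}\label{e3}
|\Pi\P_{X_h}-\Pi\mu'-h\mathsf v|_\infty\le C_R\,h\big(\omega(7\kappa)+\sqrt h\big).
\end{equation}
Use $(X_h,Y_h,Z)$ as a competitor for $F_0(t+h,y+h\mathsf v)$. Estimates \eqref{e1}--\eqref{e3}, together with $C\sqrt\Cc-\lambda\Cc/2\le C^2/(2\lambda)$, prove \eqref{dini}.

\smallskip\noindent\emph{Step IV. Mollification.} Set $F_0(t,y)=F_0(s,y)$ for $t>s$. Let $\delta\le\kappa$, and let $\rho$ be a smooth probability density with compact support in $(0,\delta)\times(-\delta,\delta)^n$. Define
\[
F=F_0*\rho,\qquad\varphi(t,\mu)=F(t,\Pi\mu).
\]
This function is cylindrical and bounded from below.

Let $(\bar t,\mu)\in D$, and consider the box $O=(\bar t-\delta,\bar t)\times\{|y-\Pi\mu|_\infty<\delta\}$. The value $\varphi(\bar t,\mu)$ is an average of $F_0$ over $O$, so $F_0\le M$ somewhere in $O$. By \eqref{F0cont}, $F_0\le M+1$ throughout $O$, provided $\delta$ is small; the threshold does not depend on $(\bar t,\mu)$. Thus \eqref{near} holds on $O$. By \eqref{close}, $\mu\in\Bc$, so $D$ is bounded. By \eqref{close}, \eqref{Wbounds} and Lemma \ref{L:basic}-3),
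\[
\varphi(\bar t,\mu)\ge w(\bar t,\mu)-C/\lambda-8\ell\kappa-C\sqrt\delta .
\]
Since $F_0$ is continuous, the bound \eqref{dini} on its Dini derivative in the fixed direction $(1,\mathsf v)$ also holds in the sense of distributions on $O$. It therefore holds for $\partial_tF+\mathsf v\cdot D_yF$ at $(\bar t,\Pi\mu)$. Taking the supremum over $\alpha$, we find
\[
(\partial_t\varphi+\Hc[\varphi])(\bar t,\mu)\le C/\lambda+C_R\,\ell\,\omega(7\kappa).
\]
Lastly, taking $\mu'=\mu_0$ in \eqref{F0} and using \eqref{Wbounds},
\[
\varphi(t_0,\mu_0)\le w(t_0,\mu_0)+C\lambda e^{\beta(T+1)}\big(R^{-2}+\mu_0(\chi_R)\big)+2\ell\kappa+C\sqrt\delta .
\]
Choose $\lambda$ large, then $R$ large, then $\kappa$ small, and then $\delta$ small. The last three inequalities give \eqref{aim}.
\end{proof}

\end{document}
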